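# A posteriori parameter choice for Tikhonov regularization of nonlinear ill-posed problems without nonlinearity conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an a posteriori parameter choice rule for nonlinear Tikhonov regularization in Hilbert spaces whose error estimate requires nothing of the operator except the existence of minimizers. Earlier analyses derive a stability estimate from Lipschitz, range invariance or center-type conditions. We show that the best such estimate can be measured. A few additional global minimizations determine, within a factor 8, the concave modulus of stability of the regularized solution and its image under perturbations of the exact data and the initial guess. This yields an oracle inequality with absolute constants. A second rule, which is not a finite algorithm, comes within a factor 3 and an arbitrary tolerance of the worst-case error of the best parameter at twice the noise level, provided that the exact-data errors at smaller parameters are counted. Examples show that these restrictions on the second rule are unavoidable.

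**Keywords** Nonlinear ill-posed problems · Tikhonov regularization · A posteriori parameter choice · Oracle inequality

**Mathematics Subject Classification** 65J20 · 65J15 · 47J06

## 1 Introduction

Argyros, Cho, George and Xiao [1] studied how far the hypotheses on $F$ can be relaxed when the regularization parameter for the ill-posed equation

$$F(x)=y \tag{1.1}$$

is chosen a posteriori. Throughout, $X$ and $Y$ are real Hilbert spaces, $F:D(F)\subseteq X\to Y$, and $\hat x$ is a solution of (1.1) nearest to an initial guess $x_0\in X$. We are given $\delta>0$ and $y^\delta$ with $\|y^\delta-y\|\le\delta$. For $\alpha>0$, $w\in Y$ and $x_*\in X$, let $M_\alpha(w,x_*)$ be the set of global solutions of

$$\min_{x\in D(F)}\{\|F(x)-w\|^2+\alpha\|x-x_*\|^2\}. \tag{1.2}$$

*Our only standing assumption is that these sets are nonempty.* This holds if $F$ is weakly sequentially closed [5]. We write $x_\alpha^\delta$ for an element of $M_\alpha(y^\delta,x_0)$ and $x_\alpha$ for an element of $M_\alpha(y,x_0)$.

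Scherzer, Engl and Kunisch [17] extended the following rule of Raus [16] and Gfrerer [6] to nonlinear problems.

**Rule 1** Fix $c\ge1$ and put $r_\alpha=F(x_\alpha^\delta)-y^\delta$. Take for $\alpha$ a solution of

$$f(\alpha):=\alpha\langle r_\alpha,(\alpha I+F'(x_\alpha^\delta)F'(x_\alpha^\delta)^*)^{-1}r_\alpha\rangle=c\delta^2. \tag{1.3}$$

The aim of such a rule is an oracle inequality

$$\|x_{\alpha(\delta)}^\delta-\hat x\|\le C\inf_{\alpha>0}\Big\{\|x_\alpha-\hat x\|+\frac{\delta}{\sqrt\alpha}\Big\}, \tag{1.4}$$

which gives optimal rates up to $O(\delta^{2/3})$. Jin and Hou [12] reduced the many hypotheses of [17] to the next one, with $K_0\|x_0-\hat x\|$ sufficiently small.

**Assumption 1.1** $F$ is Fréchet differentiable on $B(\hat x,p)\subseteq D(F)$, where $p>3\|x_0-\hat x\|$. For $x,z$ in this ball and $h\in X$, one has $[F'(x)-F'(z)]h=F'(z)k$ with $\|k\|\le K_0\|x-z\|\|h\|$.

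Tautenhahn and Jin [18] also treated operators with Lipschitz continuous derivative, under a source condition with a small source element. In [1], Assumption 1.1 is replaced by conditions centered at $x_0$.

**Assumption 1.2** $F$ is Fréchet differentiable on $B(x_0,r)\subseteq D(F)$. With $A_0=F'(x_0)$, for $x$ in this ball and $h\in X$,

1. $[F'(x)-A_0]h=A_0k$ with $\|k\|\le L_0\|x-x_0\|\|h\|$;
2. $[F'(x)^*-A_0^*]A_0h=A_0^*A_0k_1$ with $\|k_1\|\le L_0^*\|x-x_0\|\|h\|$.

**Remark 1.3** The other standard rules have limitations too. The discrepancy principle attains the rates given by variational source conditions [9], but saturates at $\delta^{1/2}$ [11]. The balancing principle [13,15] needs a *known* bound for the propagated noise (see [8, Sect. 3.1]). For nonlinear problems, that bound again comes from conditions on $F$ and involves their constants.

In this paper we ask what can be achieved with no such condition. Inequality (1.4) can then fail for every choice of $\alpha$ (Example 3.1), so $\delta$ has to be replaced by the amount by which perturbations are actually amplified. Put

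$$|(v,x)|_\alpha=(\|v\|^2+\alpha\|x\|^2)^{1/2},\qquad g(x)=(F(x),x).$$

**Definition 1.4** We call $(K,\eta)\in[1,\infty)\times[0,\infty)$ a *stability pair* at $\alpha$ if

$$|g(x')-g(x)|_\alpha\le K\,|(w-y,x_*-x_0)|_\alpha+\eta \tag{1.5}$$

for all $(w,x_*)\in Y\times X$, $x\in M_\alpha(y,x_0)$ and $x'\in M_\alpha(w,x_*)$. The *modulus of stability* and the *approximation error* are

$$\omega_\alpha(\delta)=\inf\{K\delta+\eta:(K,\eta)\text{ is a stability pair at }\alpha\},$$

$$b(\alpha)=\sup\{\|x-\hat x\|:x\in M_\beta(y,x_0),\ 0<\beta\le\alpha\}.$$

Thus $\omega_\alpha(\delta)$ is the best bound that any center-type Lipschitz estimate (1.5) provides at level $\delta$. It is finite, because the triangle inequality shows that $(2,2\sqrt\alpha\|x_0-\hat x\|)$ is always a stability pair. For a bounded linear operator on a closed convex set, $\omega_\alpha(\delta)=\delta$.

The modulus involves the unknown $y$ and perturbations in all directions. We shall see that a single direction, computed from $y^\delta$, suffices to estimate it.

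**Rule 2** Let $\Delta\subset(0,\infty)$ be a nonempty finite set.

1. For each $\alpha\in\Delta$, compute $x_\alpha^\delta$ and then, for $\lambda=2,4,8,\dots$, any
$$z_\lambda\in M_\alpha\Big(y^\delta+\frac{y^\delta-F(x_\alpha^\delta)}{\lambda-1},\ x_0+\frac{x_0-x_\alpha^\delta}{\lambda-1}\Big). \tag{1.6}$$
Let $\lambda_\alpha$ be the first $\lambda$ with $|g(z_\lambda)-g(x_\alpha^\delta)|_\alpha\le\lambda\delta$, and put $n(\alpha)=3\lambda_\alpha\delta/\sqrt\alpha$.
2. Choose $\alpha_*\in\Delta$ minimizing
$$Q(\alpha)=\max\Big\{n(\alpha),\ \max_{\beta\in\Delta,\ \beta\le\alpha}\big(\|x_\alpha^\delta-x_\beta^\delta\|-n(\beta)\big)\Big\}.$$

The rule uses no derivative of $F$ and no constant depending on $F$. Our results are the following.

1. One always has $\omega_\alpha(\delta)/8\le\lambda_\alpha\delta\le8\omega_\alpha(\delta)$ (Theorem 2.2).
2. Rule 2 always satisfies the analogue of (1.4) on $\Delta$ with $b(\alpha)+\omega_\alpha(\delta)/\sqrt\alpha$ on the right and an absolute constant (Theorem 2.3).
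3. The same rule attains the rates of the discrepancy principle under variational source conditions, and the rates up to $\delta^{2/3}$ under the classical smoothness and smallness conditions (Corollary 2.4).
4. A second rule matches a sharper benchmark, which involves only perturbations of the data and errors in $X$. It attains the rate of every continuous a priori choice tending to zero, evaluated at $2\delta$. In particular it attains the rate of [1] under Assumption 1.2 with a suitable radius (Theorem 2.6 and Corollary 2.7).
5. No method that sees only the regularized solutions for the given data has property 2. No deterministic method that learns about $F$ only by solving finitely many problems (1.2) attains the sharper benchmark for all $F$ (Example 3.3).

**Remark 1.5** Several of our tools are known. The view of (1.2) as a projection is developed in [3]. Moving a point along a proximal normal, as in (1.6), is standard in nonsmooth analysis [4], and the convex function in Lemma 2.1 is Asplund's [2]. Ito and Jin [10] derive stability from an assumed quadratic growth condition. Step 2 of Rule 2 is a selection of Goldenshluger–Lepski type [7]. The new point is that (1.6) gives a two-sided estimate of stability for an arbitrary operator, so that stability no longer has to be assumed.

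Section 2 contains the error estimates, and Sect. 3 the examples.

## 2 Error analysis

Fix $\alpha$ and give $H=Y\times X$ the Hilbert norm $|\cdot|=|\cdot|_\alpha$. Let $G=g(D(F))$. For $P\in H$, let $d(P)$ be the distance from $P$ to $G$, and $\Pi(P)$ the set of nearest points. Then $\Pi(w,x_*)=g(M_\alpha(w,x_*))$. We put

$$P_0=(y,x_0),\qquad \Gamma_P(h)=|h-P|^2-d(P)^2\ge0\quad(h\in G).$$

We first show that stability of $\Pi$ at $P$ is equivalent to quadratic growth of $\Gamma_P$.

**Lemma 2.1** *Let $P,\bar g\in H$, $\lambda,K\ge1$ and $\sigma,\eta\ge0$.*

1. *If*
$$\Gamma_P(h)\ge\frac{|h-\bar g|^2-\sigma^2}{\lambda}\quad\text{for all }h\in G, \tag{2.1}$$
*then $|g'-\bar g|\le\sigma+2\lambda|P'-P|$ for all $P'\in H$ and $g'\in\Pi(P')$.*
2. *If $|g'-\bar g|\le\eta+K|P'-P|$ for all $P'\in H$ and $g'\in\Pi(P')$, then*
$$\Gamma_P(h)\ge\frac{(|h-\bar g|-\eta)_+^2}{K}\quad\text{for all }h\in G.$$

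*Proof* 1. Take $g_1\in\Pi(P)$. By (2.1), $|g_1-\bar g|\le\sigma$. Put $\rho=|g'-\bar g|$. Expanding $|g'-P'|^2\le|g_1-P'|^2$ gives

$$\Gamma_P(g')\le2\langle P'-P,g'-g_1\rangle\le2|P'-P|(\rho+\sigma).$$

Hence $\rho^2-\sigma^2\le2\lambda|P'-P|(\rho+\sigma)$, and the claim follows.

2. The function

$$\Phi(P')=\sup_{h\in G}\big\{\langle P',h\rangle-\tfrac12|h|^2\big\}=\tfrac12\big(|P'|^2-d(P')^2\big)$$

is finite and convex, and each element of $\Pi(P')$ is a subgradient at $P'$. Let $V\in H$. For almost every $t\in[0,1]$, the derivative of $t\mapsto\Phi(P+tV)$ equals $\langle g_t,V\rangle$ with $g_t\in\Pi(P+tV)$. It is therefore at most $\langle\bar g,V\rangle+(\eta+Kt|V|)|V|$. Integration yields

$$\Phi(P+V)\le\Phi(P)+\langle\bar g,V\rangle+\eta|V|+\tfrac K2|V|^2.$$

On the other hand, for $h\in G$,

$$\Phi(P+V)\ge\langle P+V,h\rangle-\tfrac12|h|^2=\Phi(P)-\tfrac12\Gamma_P(h)+\langle V,h\rangle.$$

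Thus $\Gamma_P(h)\ge2\langle V,h-\bar g\rangle-2\eta|V|-K|V|^2$. Maximizing over $V$ gives the assertion. □

**Theorem 2.2** *For every $\alpha>0$, the number $\lambda_\alpha$ of Rule 2 exists and satisfies*

$$\tfrac18\,\omega_\alpha(\delta)\le\lambda_\alpha\delta\le8\,\omega_\alpha(\delta). \tag{2.2}$$

*Moreover,*

$$\|x_\alpha^\delta-x_\alpha\|\le n(\alpha)\quad\text{for every }x_\alpha\in M_\alpha(y,x_0). \tag{2.3}$$

*At most $3+\log_2(\omega_\alpha(\delta)/\delta)$ problems (1.6) are solved. Alternatively, $\lambda_\alpha$ can be found by bisection with $O(\log\log(1/\delta))$ of them as $\delta\to0$, uniformly in $\alpha\le1$.*

*Proof* Put $P=(y^\delta,x_0)$, $\bar g=g(x_\alpha^\delta)$, $g_\lambda=g(z_\lambda)$ and $\sigma_\lambda=|g_\lambda-\bar g|$. By (1.6), $g_\lambda\in\Pi(P_\lambda)$, where $P_\lambda=P+(P-\bar g)/(\lambda-1)$. Since $\Gamma_P(h)=|h-\bar g|^2-2\langle P-\bar g,h-\bar g\rangle$, we have

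$$|h-P_\lambda|^2-|\bar g-P_\lambda|^2=\frac{\lambda\Gamma_P(h)-|h-\bar g|^2}{\lambda-1}.$$

Consequently

$$g_\lambda\ \text{ minimizes }\ \Gamma_P(h)-\lambda^{-1}|h-\bar g|^2\ \text{ over }h\in G. \tag{2.4}$$

Let $(K,\eta)$ be a stability pair, $W=K\delta+\eta$ and $g_0\in\Pi(P_0)$. As $|P-P_0|\le\delta$, every $g'\in\Pi(P')$ satisfies

$$|g'-\bar g|\le|g'-g_0|+|g_0-\bar g|\le K|P'-P|+2W.$$

Part 2 of Lemma 2.1, and comparison with $h=\bar g$ in (2.4), give

$$\frac{(\sigma_\lambda-2W)_+^2}{K}\le\Gamma_P(g_\lambda)\le\frac{\sigma_\lambda^2}{\lambda}.$$

Suppose that $\lambda\delta\ge4W$. Then $\lambda\ge4K$, so $\sigma_\lambda-2W\le\sigma_\lambda/2$ and hence $\sigma_\lambda\le4W\le\lambda\delta$. The interval $[4W/\delta,8W/\delta)$ contains one of the numbers $4,8,16,\dots$. So $\lambda_\alpha$ exists and $\lambda_\alpha\delta\le8W$. Taking the infimum over all stability pairs proves the upper bound in (2.2) and the first count.

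Now let $\lambda=\lambda_\alpha$. By (2.4) and $\Gamma_P(g_\lambda)\ge0$, inequality (2.1) holds with $\sigma=\sigma_\lambda\le\lambda\delta$. Part 1 of Lemma 2.1 gives

$$|g'-\bar g|\le\lambda\delta+2\lambda|P'-P|\le3\lambda\delta+2\lambda|P'-P_0|\qquad(g'\in\Pi(P')).$$

For $P'=P_0$ this proves (2.3). Adding the estimates for $P_0$ and $P'$ shows that $(2\lambda,6\lambda\delta)$ is a stability pair. Hence $\omega_\alpha(\delta)\le8\lambda\delta$.

Finally, let $\lambda<\mu$. Adding the two inequalities that (2.4) gives for $g_\lambda$ and $g_\mu$, we obtain $(\lambda^{-1}-\mu^{-1})(\sigma_\lambda^2-\sigma_\mu^2)\ge0$. So once the test $\sigma_\lambda\le\lambda\delta$ holds, it holds for all larger $\lambda$. Also

$$\sigma_\lambda\le2|P_\lambda-\bar g|\le4d(P),\qquad d(P)^2\le\delta^2+\alpha\|x_0-\hat x\|^2,$$

and $d(P)$ is known. For $\alpha\le1$, we can thus bisect among $O(\log(1/\delta))$ values of $\lambda$. □

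We can now prove the main estimate.

**Theorem 2.3** *Suppose only that the problems (1.2) have minimizers. Then Rule 2 gives*

$$\|x_{\alpha_*}^\delta-\hat x\|\le3\min_{\alpha\in\Delta}\Big\{b(\alpha)+24\,\frac{\omega_\alpha(\delta)}{\sqrt\alpha}\Big\}. \tag{2.5}$$

*Proof* By (2.3), $\|x_\alpha^\delta-\hat x\|\le b(\alpha)+n(\alpha)$ for all $\alpha\in\Delta$. Since $b$ is nondecreasing, it follows that

$$Q(\alpha_*)\le Q(\alpha)\le2b(\alpha)+n(\alpha).$$

If $\alpha\le\alpha_*$, then

$$\|x_{\alpha_*}^\delta-\hat x\|\le Q(\alpha_*)+n(\alpha)+\|x_\alpha^\delta-\hat x\|\le3b(\alpha)+3n(\alpha).$$

If $\alpha>\alpha_*$, then

$$\|x_{\alpha_*}^\delta-\hat x\|\le b(\alpha_*)+n(\alpha_*)\le b(\alpha)+Q(\alpha_*)\le3b(\alpha)+n(\alpha).$$

By (2.2), $n(\alpha)\le24\omega_\alpha(\delta)/\sqrt\alpha$, and (2.5) follows. □

Conditions on $F$ are now needed only to evaluate the right-hand side of (2.5). The user does not have to know which of them holds.

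**Corollary 2.4** *Apply Rule 2 with $\Delta=\{2^{-j}:j\ge0\}\cap[\delta^2,1]$, and let $\delta\to0$.*

1. *If $F$ is weakly sequentially closed and $\hat x$ is the only solution of (1.1), then $x_{\alpha_*}^\delta\to\hat x$.*
2. *Let $\gamma>0$, and let $\psi$ be continuous, concave and strictly increasing with $\psi(0)=0$. If*
$$\gamma\|x-\hat x\|^2\le\|x-x_0\|^2-\|\hat x-x_0\|^2+\psi(\|F(x)-y\|)\quad(x\in D(F)), \tag{2.6}$$
*then $\|x_{\alpha_*}^\delta-\hat x\|=O(\sqrt{\psi(\delta)})$.*
3. *Let $\hat x$ be interior to $D(F)$, and let $A$ be a bounded linear operator with $\|F(x)-y-A(x-\hat x)\|\le\frac L2\|x-\hat x\|^2$ on $D(F)$. If $x_0-\hat x=A^*v$ with $L\|v\|<1$, and $x_0-\hat x\in R((A^*A)^{\nu/2})$ with $1\le\nu\le2$, then $\|x_{\alpha_*}^\delta-\hat x\|=O(\delta^{\nu/(\nu+1)})$.*
4. *If Assumption 1.1 holds with $K_0\|x_0-\hat x\|<1$, then*
$$\|x_{\alpha_*}^\delta-\hat x\|\le C\inf_{2\delta^2\le\alpha\le1}\Big\{b(\alpha)+\frac\delta{\sqrt\alpha}\Big\},$$
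*where $C$ depends only on $K_0\|x_0-\hat x\|$.*

*Proof* In each case we verify (2.1) at $P=P_0$. By Lemma 2.1, $(2\lambda,2\sigma)$ is then a stability pair, so that

$$\omega_\alpha(\delta)\le2\lambda\delta+2\sigma. \tag{2.7}$$

If the second component of $\bar g$ is $\hat x$, we also get $\|x_\alpha-\hat x\|\le\sigma/\sqrt\alpha$. Write $\xi=x_0-\hat x$, $e=x-\hat x$ and $u=F(x)-y$. Then $d(P_0)^2\le\alpha\|\xi\|^2$ and

$$|g(x)-P_0|^2=\alpha\|\xi\|^2+\|u\|^2+\alpha\|e\|^2-2\alpha\langle\xi,e\rangle. \tag{2.8}$$

1. By (2.8), inequality (2.1) holds with $\bar g=g(\hat x)$, $\lambda=2$ and $\sigma^2=\alpha s(\alpha)$, where

$$s(\alpha)=\sup_{x\in D(F)}\{4\langle\xi,e\rangle-\|e\|^2-\|u\|^2/\alpha\}.$$

Suppose that the expression in braces is nonnegative along a sequence with $\alpha_k\to0$. Then $(e_k)$ is bounded and $u_k\to0$. Weak closedness and uniqueness give $e_k\rightharpoonup0$. Hence $s(\alpha)\to0$ as $\alpha\to0$, and it suffices to take $\alpha\asymp\delta$ in (2.5).

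2. Put $\bar g=g(\hat x)$ and $\lambda=\max\{2,1/\gamma\}$. By (2.6),

$$\Gamma_{P_0}(g(x))\ge\lambda^{-1}|g(x)-\bar g|^2+\tfrac12\|u\|^2-\alpha\psi(\|u\|).$$

Concavity gives $\psi(t)\le\psi(\delta)\max\{1,t/\delta\}$. Hence $\alpha\psi(t)-t^2/2\le\alpha\psi(\delta)$ whenever $\alpha\le\delta^2/\psi(\delta)$. For all these $\alpha$, (2.1) holds with $\sigma^2=\lambda\alpha\psi(\delta)$. For small $\delta$, the largest such $\alpha\in\Delta$ is at least $\delta^2/(2\psi(\delta))$. We insert it in (2.5).

3. We use the comparison element of Neubauer [14]. We may assume that $v\in\overline{R(A)}$, so that $v\in R((AA^*)^{(\nu-1)/2})$. Put $\bar g=(y+\alpha v,\hat x)$ and $m=\alpha\|\xi\|^2-\alpha^2\|v\|^2$. By (2.8),

$$\Big|\,|g(x)-P_0|^2-m-|g(x)-\bar g|^2\Big|=2\alpha|\langle v,u-Ae\rangle|\le\alpha L\|v\|\|e\|^2. \tag{2.9}$$

Let $h_\alpha=\alpha(A^*A+\alpha I)^{-1}\xi$. Spectral calculus gives $\|h_\alpha\|=O(\alpha^{\nu/2})$ and

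$$\|Ah_\alpha-\alpha v\|=\alpha^2\|(AA^*+\alpha I)^{-1}v\|=O(\alpha^{(\nu+1)/2}).$$

For small $\alpha$ we have $\hat x+h_\alpha\in D(F)$. Since $\nu\ge1$, (2.9) yields

$$0\le d(P_0)^2-m\le2|g(\hat x+h_\alpha)-\bar g|^2=O(\alpha^{\nu+1}).$$

By (2.9) again, (2.1) holds with $\lambda=(1-L\|v\|)^{-1}$ and $\sigma^2=\lambda(d(P_0)^2-m)$. Thus $b(\alpha)+\omega_\alpha(\delta)/\sqrt\alpha=O(\alpha^{\nu/2}+\delta/\sqrt\alpha)$. Take $\alpha\asymp\delta^{2/(\nu+1)}$.

4. Put $\bar g=g(x_\alpha)$ and $u_\alpha=F(x_\alpha)-y$. Since $\|x_\alpha-x_0\|\le\|\xi\|$, we have $x_\alpha\in B(\hat x,p)$, and therefore $F'(x_\alpha)^*u_\alpha=\alpha(x_0-x_\alpha)$. For $x=x_\alpha+h\in B(\hat x,p)$, this gives

$$\Gamma_{P_0}(g(x))=|g(x)-\bar g|^2+2\int_0^1\langle u_\alpha,[F'(x_\alpha+th)-F'(x_\alpha)]h\rangle\,dt.$$

By Assumption 1.1, the integrand is at most $\alpha\|\xi\|K_0t\|h\|^2$ in modulus. So $\Gamma_{P_0}(g(x))\ge(1-K_0\|\xi\|)|g(x)-\bar g|^2$.

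For $x\notin B(\hat x,p)$, we have $\rho:=|g(x)-P_0|\ge2d(P_0)$, whence

$$\Gamma_{P_0}(g(x))=\rho^2-d(P_0)^2\ge\tfrac13(\rho+d(P_0))^2\ge\tfrac13|g(x)-\bar g|^2.$$

Thus (2.1) holds with $\sigma=0$ and $\lambda=\max\{3,(1-K_0\|\xi\|)^{-1}\}$. The claim follows because $\Delta$ meets $(\alpha/2,\alpha]$ for every $\alpha\in[2\delta^2,1]$. □

The modulus $\omega_\alpha$ also counts perturbations of $x_0$ and changes of $F(x_\alpha)$. We next remove both from the benchmark. For $z\in D(F)$, put

$$e_z(\alpha,w)=\sup_{x\in M_\alpha(w,x_0)}\|x-z\|,\qquad b_z(\alpha)=\sup_{0<\beta\le\alpha}e_z(\beta,F(z)),$$

$$E_z(t)=\sup_{\|w-F(z)\|\le t}\ \inf_{\alpha>0}\ \max\{e_z(\alpha,w),\,b_z(\alpha)\}. \tag{2.10}$$

These numbers are finite, and $b_{\hat x}=b$. Without the term $b_z$, (2.10) would be the worst-case error of the best parameter, chosen with knowledge of both the solution and the noise.

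**Lemma 2.5** *If $z,z'\in D(F)$ and $\|F(z)-F(z')\|\le t$, then $\|z-z'\|\le E_z(t)+E_{z'}(t)$.*

*Proof* Given $\varepsilon>0$, choose $\alpha$ and $\alpha'$ with

$$\max\{e_z(\alpha,F(z')),b_z(\alpha)\}\le E_z(t)+\varepsilon,\qquad\max\{e_{z'}(\alpha',F(z)),b_{z'}(\alpha')\}\le E_{z'}(t)+\varepsilon.$$

By symmetry we may assume that $\alpha\le\alpha'$. Any $x\in M_\alpha(F(z'),x_0)$ then satisfies $\|x-z\|\le E_z(t)+\varepsilon$ and $\|x-z'\|\le b_{z'}(\alpha')\le E_{z'}(t)+\varepsilon$. □

**Rule 3** Fix a tolerance $\tau>0$. Among all $z\in D(F)$ with $\|F(z)-y^\delta\|\le\delta$, select one for which $E_z(2\delta)$ is within $\tau$ of its infimum. Choose $\alpha_*$ with $e_z(\alpha_*,y^\delta)\le E_z(2\delta)+\tau$.

Such an $\alpha_*$ exists by (2.10), and its choice uses only $F$, $x_0$, $\delta$, $\tau$ and $y^\delta$.

**Theorem 2.6** *Suppose only that the problems (1.2) have minimizers. Then Rule 3 gives*

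$$\|x_{\alpha_*}^\delta-\hat x\|\le3E_{\hat x}(2\delta)+3\tau. \tag{2.11}$$

*In particular, let $a:(0,2\delta]\to(0,\infty)$ be continuous with $a(0+)=0$, and let $\varrho$ be nondecreasing. If $e_{\hat x}(a(t),w)\le\varrho(t)$ whenever $0<t\le2\delta$ and $\|w-y\|\le t$, then the error is at most $3\varrho(2\delta)+3\tau$.*

*Proof* The element $\hat x$ is a candidate in Rule 3, so $E_z(2\delta)\le E_{\hat x}(2\delta)+\tau$. Since $\|F(z)-y\|\le2\delta$, Lemma 2.5 gives

$$\|x_{\alpha_*}^\delta-\hat x\|\le\|x_{\alpha_*}^\delta-z\|+\|z-\hat x\|\le2E_z(2\delta)+\tau+E_{\hat x}(2\delta),$$

which implies (2.11). Every $\beta\in(0,a(2\delta)]$ equals $a(t)$ for some $t\le2\delta$. Hence $b(a(2\delta))\le\varrho(2\delta)$, and so $E_{\hat x}(2\delta)\le\varrho(2\delta)$. □

We apply this to the center-type conditions. The a priori estimate below is a version of [1, Theorem 2.1].

**Corollary 2.7** *Let Assumption 1.2 hold with $\|x_0-\hat x\|<r$ and $q=(L_0+L_0^*+L_0L_0^*r)r<1$. Let $x_0-\hat x=\varphi(A_0^*A_0)v$, where $\varphi$ is continuous and strictly increasing, $\varphi(0)=0$, and $\alpha\varphi(s)/(s+\alpha)\le\varphi(\alpha)$ for $0\le s\le\|A_0\|^2$ and all small $\alpha$. Then Rule 3 with $\tau=\delta$ gives*

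$$\|x_{\alpha_*}^\delta-\hat x\|=O(\chi^{-1}(\delta)),\qquad\chi(s)=s\sqrt{\varphi^{-1}(s)}.$$

*Proof* Put $\xi=x_0-\hat x$, $\kappa=L_0r$ and $\kappa^*=L_0^*r$. Let $\|w-y\|\le t$ with $\|\xi\|^2+t^2/\alpha<r^2$, and let $x=\hat x+e\in M_\alpha(w,x_0)$. Then $x\in B(x_0,r)$ and

$$F'(x)^*(F(x)-w)+\alpha(e-\xi)=0. \tag{2.12}$$

The image of a closed ball under $A_0$ is closed and convex. So the mean value theorem and Assumption 1.2(1) give $F(x)-y=A_0(e+k)$ with $\|k\|\le\kappa\|e\|$.

Write $w-y=A_0n_1+n_2$, where $n_1=(A_0^*A_0+\alpha I)^{-1}A_0^*(w-y)$. Then $A_0^*n_2=\alpha n_1$ and $\|n_1\|\le t/(2\sqrt\alpha)$. By Assumption 1.2(2) and the adjoint form of Assumption 1.2(1),

$$F'(x)^*A_0(e+k-n_1)=A_0^*A_0(e+k-n_1+k_1),\qquad F'(x)^*n_2=\alpha(n_1+k_2),$$

with $\|k_1\|\le\kappa^*\|e+k-n_1\|$ and $\|k_2\|\le\kappa\|n_1\|$. Now (2.12) reads

$$(A_0^*A_0+\alpha I)(e-n_1)=\alpha\xi+\alpha k_2-A_0^*A_0(k+k_1).$$

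For small $\alpha$ it follows that

$$(1-q)\|e\|\le\varphi(\alpha)\|v\|+(1+\kappa+\kappa^*)\|n_1\|\le\varphi(\alpha)\|v\|+t/\sqrt\alpha.$$

Define $a(t)$ by $\sqrt{a(t)}\,\varphi(a(t))=t$. Then $t/\sqrt{a(t)}=\varphi(a(t))=\chi^{-1}(t)\to0$, so the estimate applies with $\alpha=a(t)$ for small $t$. Since $\delta=o(\chi^{-1}(\delta))$, Theorem 2.6 gives the result. □

**Remark 2.8** In contrast to [1], Corollary 2.7 involves no second derivative, no multiplicativity of $\chi^{-1}$ and no threshold depending on $L_0$ and $L_0^*$. We do not claim this corollary for Rule 2. Rule 3 is not a finite algorithm: its purpose is to determine what a posteriori choice can achieve in principle. Both rules, like Rule 1, refer to global minimizers.

## 3 Examples

The first example shows that $\omega_\alpha(\delta)$ cannot be replaced by $\delta$ in (2.5), even under Assumption 1.2(1) with arbitrarily small $L_0$.

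**Example 3.1** Let $X=Y=\mathbb R\times\ell^2$, $x_0=0$ and $\hat x=y=(1,0)$. Take a smooth compactly supported $h$ with $0\le h(t)\le t^2$, and $h(t)=t^2$ for $|t|\le1$. Take a smooth $\zeta:\mathbb R\to[0,1]$ with $\zeta=0$ on $(-\infty,1/2]$ and $\zeta=1$ on $[3/4,\infty)$. Let $t_n>0$ with $\sum t_n^2=\varepsilon^2\le1/100$, and let $B=\operatorname{diag}(\mu_n)$ with $0<\mu_n\le1$. Put $N(v)=\sum t_n^2h(v_n/t_n)$ and

$$F(s,v)=(\rho(s,v),Bv),\qquad\rho(s,v)=\begin{cases}s,&s\le1/2,\\ (s^2+\zeta(s)N(v))^{1/2},&s>1/2.\end{cases}$$

Then $F$ is weakly sequentially continuous and continuously differentiable. The gradient of $\rho-s$ is uniformly $O(\varepsilon)$ and vanishes for $s\le1/2$. So Assumption 1.2(1) holds with $L_0=O(\varepsilon)$.

For data $(1,w)$, the Tikhonov functional equals

$$\big[(\rho-1)^2+\alpha\rho^2\big]+\|Bv-w\|^2+\alpha\big[\|v\|^2-\zeta(s)N(v)\big],$$

and the last bracket is nonnegative. For $w=0$ the only minimizer is $((1+\alpha)^{-1},0)$. Hence $b(\alpha)\le\alpha$, and the right-hand side of (1.4) is $O(\delta^{2/3})$.

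Now let $w=\delta_ne_n$, where $\delta_n=\mu_nt_n$ and $e_n$ is the $n$th unit vector. If $\alpha\le1/4$, the three terms attain their minima simultaneously at $v=t_ne_n$ and $s=((1+\alpha)^{-2}-t_n^2)^{1/2}\ge3/4$. Thus every minimizer has $v=t_ne_n$. If $\alpha>1/4$, comparison with $((1+\alpha)^{-1},0)$ gives $s\le\rho\le4/5+\delta_n\le9/10$.

In both cases the error is at least $t_n$. As $\mu_n$ is arbitrary, the best possible parameter choice can converge arbitrarily slowly.

In the next example, Rule 2 has a better rate than Rule 1.

**Example 3.2** Let $X=\mathbb R^2$, $Y=\mathbb R$, $x_0=(1,0)$, $y^\delta=y=0$, $\hat x=0$ and

$$F(s,v)=s-\frac{sv^2}{|s|+2v^2},\qquad F(0,0)=0.$$

This function is Fréchet differentiable, with $1/2\le\partial_sF\le1$ and $|\partial_vF|\le2|v|$. Since $|s|\le2|F(s,v)|$, condition (2.6) holds with $\gamma=1$ and $\psi(t)=4t$. So Rule 2 has error $O(\delta^{1/2})$.

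Minimizers satisfy $s\ge0$ and $|v|\le1$. With $s=\alpha S$ and $v^2=\alpha T$, the functional becomes $\alpha+\alpha^2(\Psi(S,T)+\alpha S^2)$, where

$$\Psi(S,T)=S^2\Big(\frac{S+T}{S+2T}\Big)^2-2S+T.$$

This function is continuous and coercive on $[0,\infty)^2$. It is at least $-1$ on the axes, while $\Psi(1,1/4)<-1$. As $\alpha\to0$, the rescaled minimizers therefore stay in a compact subset of $(0,\infty)^2$. It follows that

$$F(x_\alpha)\asymp\alpha,\qquad\|x_\alpha-\hat x\|\asymp\sqrt\alpha,\qquad f(\alpha)\asymp\alpha^3.$$

Since the residual is nondecreasing in $\alpha$, the function $f$ is bounded away from zero when $\alpha$ is. Equation (1.3) thus has solutions for arbitrarily small $\delta$, and all of them satisfy $\alpha\asymp\delta^{2/3}$. The error of Rule 1 is of exact order $\delta^{1/3}$.

The remaining examples use discrete domains. They concern estimates that are to hold with one constant for all operators, as (2.5) and (2.11) do.

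**Example 3.3** Let $X=Y=\ell^2$ with basis $e_0,e_1,\dots$, and let $x_0=0$, $y^\delta=0$, $0<\varepsilon\le1/4$ and $\delta=\varepsilon^3$. Put

$$x^+=e_0,\qquad x^-=-(1+\varepsilon^2-\delta^2/2)^{1/2}e_0,\qquad a_{\pm k}=e_0\pm\varepsilon e_k\quad(k\ge1).$$

All operators below have $F(x^+)=\varepsilon e_0$ and $F(x^-)=0$. After subtracting $\alpha(1+\varepsilon^2)$, the values of the Tikhonov functional for data $w$ at $x^+$, $x^-$ and $a_k$ are

$$\|\varepsilon e_0-w\|^2-\alpha\varepsilon^2,\qquad\|w\|^2-\alpha\delta^2/2,\qquad\|F(a_k)-w\|^2. \tag{3.1}$$

If $w=F(a_k)=\delta e_k$, then $x^-$ loses to $a_k$ for $\alpha<2$ and to $x^+$ for $\alpha\ge2$. In that case $b_{a_k}(\alpha)\le\varepsilon$ for all $\alpha$. Note also that $\|a_k-x^-\|\ge2$.

(a) *Rule 2 needs its additional minimizations.* Let $F_1$ have domain $\{x^+,x^-\}$, with $\hat x=x^-$. Let $F_2$ have domain $\{x^+,x^-,a_1\}$, with $F_2(a_1)=\delta e_1$ and $\hat x=a_1$. For the data $y^\delta$, the point $a_1$ always loses to $x^-$. So the two problems have the same regularized solutions for every $\alpha$. A method that uses only these solutions and the values of $F$ near them, as the discrepancy and balancing principles do, has error at least 1 for one of the problems.

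By (3.1), inequality (2.1) holds at $P_0$ in the following cases:

- for $F_1$, with $\alpha=1/2$, $\bar g=g(x^-)$, $\lambda=6/\varepsilon^2$ and $\sigma=0$, where $b(1/2)=0$;
- for $F_2$, with $\alpha=4$, $\bar g=g(x^+)$, $\lambda=17/\varepsilon^2$ and $\sigma=3\varepsilon$, where $b(4)\le\varepsilon$.

By (2.7), the right-hand side of (2.5) with $\Delta=\{1/2,4\}$ is $O(\varepsilon)$ for both problems. Hence no such method satisfies (2.5), whatever the constants.

(b) *Finitely many minimizations cannot replace Rule 3.* Consider a deterministic method that learns about $F$ only through finitely many adaptively chosen problems (1.2). Each of them returns one minimizer and its image.

Let $F_1$ be defined on $\{x^+,x^-\}\cup\{a_{\pm k}:k\ge1\}$, with $F_1(a_{\pm k})=0$ and $\hat x=x^-$. Minimizers exist, because the coordinates of any $x_*\in\ell^2$ tend to zero. By (3.1), $x^-$ is the only element of $M_\alpha(w,x_0)$ for $\alpha\le1/4$ and $\|w\|\le2\delta$. Thus $E_{\hat x}(2\delta)=0$.

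Run the method on $F_1$, and let $w_1,\dots,w_m$ be the data in its queries. Choose $k$ so large that $a_k$ is never returned and $\langle w_i,e_k\rangle\le\delta/2$ for all $i$. Let $F_2$ agree with $F_1$ except that $F_2(a_k)=\delta e_k$, and take $\hat x=a_k$. Minimizers still exist. Since $\|\delta e_k-w_i\|\ge\|w_i\|$, all the answers remain correct for $F_2$.

For $F_2$ and large $\alpha$, the only minimizer is $x^+$, so $E_{\hat x}(2\delta)\le\varepsilon$. The method gives the same output for both problems, and its error is at least 1 for one of them.

The last example shows that (2.11) cannot be strengthened in either of two ways, even if $F$ is completely known.

**Example 3.4** Let $X=Y=\mathbb R$, $x_0=0$ and $0<\varepsilon\le1/4$.

(a) *The level $2\delta$ cannot be replaced by $\mu\delta$ with $0<\mu<2$.* Let $F$ map

$$x_1=1,\quad x_2=-\sqrt{1-\varepsilon},\quad x_3=\sqrt{1-2\varepsilon}\qquad\text{to}\qquad0,\quad2\delta,\quad-2\sqrt\mu\,\delta.$$

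With $t=\alpha\varepsilon$, the three values of the functional, less the first, are

$$0,\qquad4\delta^2-4\delta w-t,\qquad4\mu\delta^2+4\sqrt\mu\,\delta w-2t.$$

For $w=0$, the point $x_2$ could be a minimizer only if $4\delta^2\le t\le4(\mu-1)\delta^2$, which is impossible. For any $w$ and large $t$, the only minimizer is $x_3$. Hence $E_{x_1}(\mu\delta)\le2\varepsilon$.

On the other hand, $x_2$ is the only minimizer if $t=4\delta^2$ and $w\ge(2-\mu)\delta$, and also if $t\le4\delta^2$ and $w=2\delta$. Hence $E_{x_2}(\mu\delta)=0$. The datum $y^\delta=\delta$ is compatible with both $x_1$ and $x_2$, so every method has error greater than $1/2$ for one of them.

(b) *The term $b_z(\alpha)$ in (2.10) can neither be omitted nor replaced by $e_z(\alpha,F(z))$.* Let $\delta\le1/30$, and let $F$ map $1,\,-1,\,1-\varepsilon,\,-1+2\varepsilon$ to $0,\,\delta,\,1,\,3$. For all $|w|\le3\delta$, the only minimizer is $1-\varepsilon$ when $\alpha=1/\varepsilon$, and $-1+2\varepsilon$ when $\alpha$ is large. Either modified benchmark at level $2\delta$ is therefore at most $2\varepsilon$ for both $\hat x=1$ and $\hat x=-1$. Both are compatible with $y^\delta=0$, so every method has error at least 1 for one of them.
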